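\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{pr}{Property}
\newtheorem{lm}{Lemma}
\newtheorem{Ex}{Example}
\newtheorem{assm}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uX}{\underline{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tP}{\tilde{\mathcal{P}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tPsi}{\tilde{\Psi}}
\newcommand{\tOm}{\tilde{\Omega}}
\newcommand{\bxi}{\bar{\xi}}
\newcommand{\WZ}{\mathsf{WZ}}
\newcommand{\MLeq}[1]{\stackrel{\mathrm{(#1)}}{\leq}}
\newcommand{\MGeq}[1]{\stackrel{\mathrm{(#1)}}{\geq}}

\begin{document}

\title{A Short Proof of Oohama's Inequality\\ for Strong Converse Theorems}
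\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oohama studied a class of optimization problems on finite alphabets that
arise in multiterminal information theory. He showed that replacing their
constraints by a divergence penalty of weight $\alpha$ changes the optimum
by $O(1/\alpha)$, with half a variance as the leading coefficient of the
bound. We give a short proof of this inequality under the same hypotheses.
It uses the chain rule, Jensen's inequality and one elementary bound on the
exponential function. It also gives an explicit remainder constant and a
wider range of $\alpha$. As an application we recover Oohama's
$O(1/\sqrt{n})$ outer bound for Wyner--Ziv coding of finite memoryless
sources at block length $n$.
\end{abstract}

\section{Definitions of Functions}

We work in the setting of Oohama \cite{Oh19}. Consider the product
$\underline{\cX}$ of finite sets $\cX_1,\dots,\cX_m$, and put
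$N:=|\underline{\cX}|$. Write $\cP$ for the set of distributions on
$\underline{\cX}$. For $p\in\cP$ and disjoint
$S,T\subseteq\{1,\dots,m\}$, the symbols $p(x_S)$ and $p(x_S|x_T)$ denote
marginal and conditional probabilities. Logarithms are natural.

Fix a real function $f$ on $\underline{\cX}$, coefficients
$\mu_l,\eta_l\geq0$ and index sets $S_l,T_l$. On the support of
$p\in\cP$ define
\begin{equation}
\omega_p(\ux):=f(\ux)+\sum_{l=1}^{L_1}\mu_l\log p(x_{S_l})
-\sum_{l=1}^{L_2}\eta_l\log p(x_{T_l}).
\label{eq:omega}
\end{equation}
The function $f$ is written as $\sum_l\xi_l\phi_l$ in \cite{Oh19}. For a
nonempty set $\tP\subseteq\cP$, the constrained problems are
\[
\tPsi_{\max}:=\sup_{p\in\tP}\tPsi(p),\qquad
\tPsi_{\min}:=\inf_{p\in\tP}\tPsi(p),\qquad
\text{where }\tPsi(p):=\E_p[\omega_p].
\]

\begin{Ex}\label{ex:one}
Let $\cU,\cX,\cY,\cZ$ be finite sets, $p_{XY}$ a source distribution, and
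$d:\cX\times\cZ\to[0,d_{\max}]$ a distortion measure. For
$\xi\in[0,1]$, $\bxi:=1-\xi$, and a distribution $q$ of $(U,X,Y,Z)$, put
\[
\omega_q(u,x,y,z):=\xi d(x,z)+\bxi\log\frac{q(x|u,y)}{q(x|y)}.
\]
This has the form (\ref{eq:omega}) with
$\sum_l\mu_l=\sum_l\eta_l=2\bxi$. Let $\tP_{\cU}$ consist of the
distributions that have marginal $p_{XY}$ and satisfy the Markov chains
$U\leftrightarrow X\leftrightarrow Y$ and
$X\leftrightarrow(U,Y)\leftrightarrow Z$. Take $\tP:=\tP_{\cU}$ with
$|\cU|=|\cX|$, and write $R_{\WZ}^{(\xi)}$ for $\tPsi_{\min}$. The rate
distortion region of Wyner and Ziv \cite{WZ} is then
\begin{equation}
\mathcal{R}_{\WZ}=\bigcap_{\xi\in[0,1]}
\bigl\{(R,\Delta):\ \bxi R+\xi\Delta\geq R_{\WZ}^{(\xi)}\bigr\};
\label{eq:region}
\end{equation}
see \cite[Sec.~III]{TW} for this description by supporting lines.
\end{Ex}

To relax the constraint $p\in\tP$, fix a set $\cP^*$ with
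$\tP\subseteq\cP^*\subseteq\cP$ and a map $\varphi:\cP^*\to\tP$ that is the
identity on $\tP$.

\begin{assm}\label{as:one}
There are constants $\kappa_l,\nu_l\geq0$ and pairs of disjoint index sets
$(A_l,A_l')$ and $(B_l,B_l')$ such that, for every $q\in\cP^*$ and
$p=\varphi(q)$,
\[
\omega_q(\ux)-\omega_p(\ux)
=\sum_{l=1}^{L_3}\kappa_l\log\frac{p(x_{A_l}|x_{A_l'})}{q(x_{A_l}|x_{A_l'})}
-\sum_{l=1}^{L_4}\nu_l\log\frac{p(x_{B_l}|x_{B_l'})}{q(x_{B_l}|x_{B_l'})}
\]
whenever $p(\ux)q(\ux)>0$.
\end{assm}

This is Assumption 2 b) of \cite{Oh19}. We do not need Assumptions 1 and
2 a) of that paper. We abbreviate
\[
\mu:=\sum_l\mu_l,\qquad \eta:=\sum_l\eta_l,\qquad
\kappa:=\sum_l\kappa_l,\qquad \nu:=\sum_l\nu_l.
\]
For $\alpha>0$ put
$\Psi^{(\pm\alpha)}(q):=\tPsi(q)\mp\alpha D(q\|\varphi(q))$. The relaxed
problems are
\[
\Psi^{(\alpha)}_{\max}:=\sup_{q\in\cP^*}\Psi^{(\alpha)}(q),\qquad
\Psi^{(-\alpha)}_{\min}:=\inf_{q\in\cP^*}\Psi^{(-\alpha)}(q).
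\]
Oohama introduced such penalties to soften Markov constraints; see
\cite{Oh18}. Tyagi and Watanabe \cite{TW} combined them with the change of
measure of Gu and Effros \cite{GE} to prove several strong converse
theorems. In that method, the gap between the relaxed and the constrained
optimum is part of the loss at finite block length.

\begin{Ex}\label{ex:two}
In Example \ref{ex:one}, for any finite $\cU$ and any $q$, set
$\varphi(q):=q_{U|X}\,p_{XY}\,q_{Z|UY}\in\tP_{\cU}$. Conditional
distributions given null events are chosen arbitrarily. With $p=\varphi(q)$,
Bayes' rule gives
\[
\omega_q-\omega_p=\bxi\log\frac{p(u|y)}{q(u|y)}
-\bxi\log\frac{p(u|x,y)}{q(u|x,y)}.
\]
Thus Assumption \ref{as:one} holds with $\kappa=\nu=\bxi$. Let
$R_{\WZ}^{(\xi,\alpha)}$ be the infimum of
\[
\Psi^{(-\alpha)}(q)=\bxi I_q(X;U|Y)+\xi\E_q[d(X,Z)]+\alpha D(q\|\varphi(q))
\]
over all finite $\cU$ and all $q$. In \cite{Oh19} the infimum is over a
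smaller class that contains $\tP$, so the gap considered there lies between
$0$ and $R_{\WZ}^{(\xi)}-R_{\WZ}^{(\xi,\alpha)}$.
\end{Ex}

\section{Main Results}

For $p\in\cP$ and real $\lambda$, let
\[
\tOm^{(\lambda)}(p):=\log\E_p\bigl[\e^{\lambda\omega_p}\bigr].
\]
The variances in Oohama's inequality are evaluated at maximizers of this
function. His statement therefore presupposes the following, where
$1/0:=\infty$.

\begin{assm}\label{as:two}
For each real $\lambda\in[-\frac{1}{2\mu},\frac{1}{2\eta}]$, the function
$\tOm^{(\lambda)}$ attains a maximum on $\tP$.
\end{assm}

This holds whenever $\tP$ is closed, as it is in Example \ref{ex:one}; see
Remark \ref{rem:finite}. Let $\rho^{(\lambda)}$ be the supremum of
$\Var_p[\omega_p]$ over the maximizers $p$, and set
\[
\rho^{(+)}:=\sup_{0\leq\lambda\leq1/(2\eta)}\rho^{(\lambda)},\qquad
\rho^{(-)}:=\sup_{-1/(2\mu)\leq\lambda\leq0}\rho^{(\lambda)}.
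\]
Finally, fix any positive number $h$ with
\begin{equation}
h\geq\max f-\min f+(\mu+\eta)(2+\log N),
\qquad\text{and put } c:=\e h^3.
\label{eq:h}
\end{equation}

\begin{pro}\label{pro:main}
Suppose that Assumptions \ref{as:one} and \ref{as:two} hold. If
$\alpha>\nu$, then
\begin{equation}
0\leq\Psi^{(\alpha)}_{\max}-\tPsi_{\max}\leq
\frac{1}{\alpha-\nu}\left[\frac{\rho^{(+)}}{2}+\frac{c}{\alpha-\nu}\right].
\label{eq:max}
\end{equation}
If $\alpha>\kappa$, then
\begin{equation}
0\leq\tPsi_{\min}-\Psi^{(-\alpha)}_{\min}\leq
\frac{1}{\alpha-\kappa}
\left[\frac{\rho^{(-)}}{2}+\frac{c}{\alpha-\kappa}\right].
\label{eq:min}
\end{equation}
\end{pro}

This contains the main result of \cite{Oh19}, Proposition 2 there. That
result has the same $\rho^{(\pm)}$, is stated for $\alpha>2\eta+\nu$ and
$\alpha>2\mu+\kappa$ respectively, and has unspecified constants
$c^{(\pm)}$ in place of $c$.

The proof in \cite{Oh19} is the only earlier one we know of. It introduces
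a second cumulant generating function with an additional parameter, applies
H\"older's inequality three times, and lets the parameter tend to zero. It
then bounds third derivatives by means of tilted distributions. We keep
Oohama's plan of passing through $\tOm^{(\lambda)}$, but need none of these
steps. Our proof consists of Section \ref{sec:proof} and Appendix
\ref{app:property}.

We next turn to Examples \ref{ex:one} and \ref{ex:two}. Write
$\rho^{(-)}(\xi)$ for the value of $\rho^{(-)}$ in Example \ref{ex:one},
where $|\cU|=|\cX|$, and put
$\rho^{(-)}_{\max}:=\sup_{\xi\in[0,1]}\rho^{(-)}(\xi)$. One choice in
(\ref{eq:h}) serves for all $\xi$, namely
\[
h_{\WZ}:=d_{\max}+8+4\log\bigl(|\cX|^2|\cY||\cZ|\bigr),\qquad
c_{\WZ}:=\e h_{\WZ}^3.
\]
By Remark \ref{rem:finite}, $\rho^{(-)}_{\max}$ is finite.

\begin{pro}\label{pro:WZ}
If $\xi\in[0,1]$ and $\alpha>\bxi$, then
\[
0\leq R_{\WZ}^{(\xi)}-R_{\WZ}^{(\xi,\alpha)}\leq\delta(\xi,\alpha)
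:=\frac{1}{\alpha-\bxi}
\left[\frac{\rho^{(-)}(\xi)}{2}+\frac{c_{\WZ}}{\alpha-\bxi}\right].
\]
\end{pro}

Let $(X^n,Y^n)$ have the product distribution $p_{XY}^n$. A code of rate
$R$ maps $X^n$ to a message $M$ with at most $\e^{nR}$ values, and maps
$(M,Y^n)$ to $Z^n\in\cZ^n$. Let $\mathcal{R}_{\WZ}(n,\varepsilon)$ be the
set of pairs $(R,\Delta)$ for which some code of rate $R$ satisfies
$\Pr\{\sum_{i=1}^n d(X_i,Z_i)>n\Delta\}\leq\varepsilon$.

\begin{Th}\label{th:WZ}
In the finite-alphabet setting of Example \ref{ex:one}, let $n\geq1$,
$\varepsilon\in(0,1)$ and $\alpha>1$. Every
$(R,\Delta)\in\mathcal{R}_{\WZ}(n,\varepsilon)$ satisfies
$(R+\upsilon_n,\Delta+\upsilon_n)\in\mathcal{R}_{\WZ}$, where
\[
\upsilon_n:=\frac{1}{\alpha-1}
\left[\frac{\rho^{(-)}_{\max}}{2}+\frac{c_{\WZ}}{\alpha-1}\right]
+\frac{\alpha}{n}\log\frac{1}{1-\varepsilon}.
\]
\end{Th}

If $\rho^{(-)}_{\max}>0$, the choice
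$\alpha=1+\bigl[n\rho^{(-)}_{\max}/(2\log\frac{1}{1-\varepsilon})\bigr]^{1/2}$
is admissible for every $n$ and gives
\[
\upsilon_n=\sqrt{\frac{2\rho^{(-)}_{\max}}{n}\log\frac{1}{1-\varepsilon}}
+\frac1n\left[\frac{2c_{\WZ}}{\rho^{(-)}_{\max}}+1\right]
\log\frac{1}{1-\varepsilon}.
\]

Proposition \ref{pro:WZ} and Theorem \ref{th:WZ} recover Proposition 3 and
Theorem 2 of \cite{Oh19}, which require $\alpha>5\bxi$ and $\alpha>5$. We
prove them in Appendix \ref{app:WZ}, including the step from codes to
single letters that \cite{Oh19} quotes from \cite{TW}. Sharper asymptotic
results are now available for this particular coding problem. Watanabe
\cite{Wa} determined the strong converse exponent, and Zhou \cite{Zh}
obtained the exact second-order rate under additional conditions on the
source and the distortion level. Those results do not address the general
inequality of Proposition \ref{pro:main}, and we do not use them.

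\section{Proof of the Main Result}\label{sec:proof}

The proof rests on three bounds, which are verified in Appendix
\ref{app:property}.

\begin{pr}\label{pr:one}\mbox{}
\begin{itemize}
\item[a)] Under Assumption \ref{as:one}, if $q\in\cP^*$, $\alpha>\nu$ and
$\lambda=1/(\alpha-\nu)$, then
\[
\Psi^{(\alpha)}(q)\leq\lambda^{-1}\tOm^{(\lambda)}(\varphi(q)).
\]
\item[b)] If $p,q\in\cP$, then $\tPsi(q)-\tPsi(p)\leq h$.
\item[c)] If $p\in\cP$ and $0<\lambda\leq1/h$, then
\[
\lambda^{-1}\tOm^{(\lambda)}(p)\leq
\tPsi(p)+\frac{\lambda}{2}\Var_p[\omega_p]+c\lambda^2.
\]
\end{itemize}
\end{pr}

\begin{IEEEproof}[Proof of Proposition \ref{pro:main}]
The lower bound in (\ref{eq:max}) holds because $\Psi^{(\alpha)}=\tPsi$ on
$\tP$. For the upper bound, fix $q\in\cP^*$ and put
$\lambda:=1/(\alpha-\nu)$. If $\lambda h>1$, part b) gives
\[
\Psi^{(\alpha)}(q)\leq\tPsi(q)\leq\tPsi_{\max}+h
\leq\tPsi_{\max}+c\lambda^2.
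\]
If $\lambda h\leq1$, then $\lambda\leq1/(2\eta)$, so $\tOm^{(\lambda)}$ has
a maximizer $p$ on $\tP$, and $\Var_p[\omega_p]\leq\rho^{(+)}$. Hence
\[
\Psi^{(\alpha)}(q)\MLeq{a}\frac{\tOm^{(\lambda)}(\varphi(q))}{\lambda}
\leq\frac{\tOm^{(\lambda)}(p)}{\lambda}
\MLeq{b}\tPsi_{\max}+\frac{\lambda\rho^{(+)}}{2}+c\lambda^2.
\]
Step (a) is part a), and step (b) uses part c). This proves
(\ref{eq:max}).

The function $-\omega$ also has the form (\ref{eq:omega}) and satisfies
both assumptions. Passing to it exchanges $\mu$ with $\eta$, $\kappa$ with
$\nu$, $\tOm^{(\lambda)}$ with $\tOm^{(-\lambda)}$, and $\rho^{(+)}$ with
$\rho^{(-)}$. Condition (\ref{eq:h}) is unchanged. Thus (\ref{eq:max}) for
$-\omega$ is (\ref{eq:min}).
\end{IEEEproof}

\begin{rem}
The proof in \cite{Oh19} takes $c^{(+)}$ to be the largest value of
$\frac16|\frac{\mathrm{d}^3}{\mathrm{d}\gamma^3}\tOm^{(\gamma)}(p)|$ over
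$0\leq\gamma\leq\lambda\leq1/(2\eta)$ and maximizers $p$ of
$\tOm^{(\lambda)}$. To obtain (\ref{eq:max}) with that constant for
$\alpha>2\eta+\nu$, use Taylor's formula with the Lagrange remainder in
step (b). The same applies to $c^{(-)}$. We do not claim that $c$ is the
smaller constant. Its advantage is that it is explicit and evidently
finite.
\end{rem}

\appendices

\section{Proof of Property \ref{pr:one}}\label{app:property}

The tools are classical. Part a), which \cite{Oh19} obtains from H\"older's
inequality, is derived here from the Gibbs (or Donsker--Varadhan)
variational inequality. Part c) compares power series as in the usual proof
of Bernstein's inequality. See \cite{BLM} for both tools, and
\cite[Sec.~2]{BR} for their joint use in bounding the change of an
expectation under a change of measure.

\begin{IEEEproof}[Proof of part a)]
Put $p:=\varphi(q)$. We may assume $D(q\|p)<\infty$, since otherwise
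$\Psi^{(\alpha)}(q)=-\infty$. For any two distributions with
$D(q\|p)<\infty$ and any real $\beta$, Jensen's inequality gives
\begin{equation}
\beta\E_q[\omega_p]-D(q\|p)
=\E_q\left[\log\frac{p(\uX)\e^{\beta\omega_p(\uX)}}{q(\uX)}\right]
\leq\tOm^{(\beta)}(p).
\label{eq:gibbs}
\end{equation}
The $q$-expectation of each logarithm in Assumption \ref{as:one} is minus a
conditional divergence. By the chain rule it lies in $[-D(q\|p),0]$. Hence
$\tPsi(q)\leq\E_q[\omega_p]+\nu D(q\|p)$, and (\ref{eq:gibbs}) yields
\[
\Psi^{(\alpha)}(q)\leq\E_q[\omega_p]-\lambda^{-1}D(q\|p)
\leq\lambda^{-1}\tOm^{(\lambda)}(p).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of part b)]
Since $p(\ux)\leq p(x_S)\leq1$ for every $S$,
\begin{equation}
\min f-\mu\log\frac{1}{p(\ux)}\leq\omega_p(\ux)
\leq\max f+\eta\log\frac{1}{p(\ux)}.
\label{eq:point}
\end{equation}
The entropy of $p$ is at most $\log N$, so every $p\in\cP$ satisfies
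\begin{equation}
\min f-\mu\log N\leq\tPsi(p)\leq\max f+\eta\log N.
\label{eq:mean}
\end{equation}
This interval has length at most $h$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part c)]
Put $W:=\omega_p(\uX)-\tPsi(p)$. Then
\begin{equation}
\E_p\bigl[\e^{W/h}\bigr]
\MLeq{a}\e^{(\max f-\min f+\mu\log N)/h}\,\E_p\bigl[p(\uX)^{-\eta/h}\bigr]
\MLeq{b}\e^{(\max f-\min f+\mu\log N)/h}N^{\eta/h}\leq\e.
\label{eq:moment}
\end{equation}
Step (a) uses (\ref{eq:point}) and (\ref{eq:mean}). Step (b) is Jensen's
inequality, since $\eta/h\leq1$ and $\E_p[1/p(\uX)]\leq N$.

For $0\leq s\leq1$ and real $t$ we have
\[
\e^{st}\leq1+st+\tfrac12s^2t^2+s^3\e^{t}.
\]
Indeed, the remainder $\e^{st}-1-st-\frac12s^2t^2$ is nonpositive for
$t\leq0$, and for $t\geq0$ it equals
$\sum_{k\geq3}s^kt^k/k!\leq s^3\e^t$. Put $s=\lambda h$ and $t=W/h$, and
take expectations. By $\E_p[W]=0$ and (\ref{eq:moment}),
\[
\tOm^{(\lambda)}(p)-\lambda\tPsi(p)=\log\E_p\bigl[\e^{\lambda W}\bigr]
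\leq\E_p\bigl[\e^{\lambda W}\bigr]-1
\leq\frac{\lambda^2}{2}\Var_p[\omega_p]+\e h^3\lambda^3.
\]
\end{IEEEproof}

\begin{rem}\label{rem:finite}
Two side facts from Section II follow at once. First, let
$\lambda\in[-\frac{1}{2\mu},\frac{1}{2\eta}]$. By (\ref{eq:point}), the term
$p(\ux)\e^{\lambda\omega_p(\ux)}$ is at most a constant times
$\sqrt{p(\ux)}$, so it tends to $0$ with $p(\ux)$. Thus $\tOm^{(\lambda)}$
is continuous on $\cP$, and Assumption \ref{as:two} holds for closed $\tP$.
Second, (\ref{eq:moment}) for $\pm\omega$ and $\cosh t\geq1+t^2/2$ give
$\Var_p[\omega_p]\leq2(\e-1)h^2$ for all $p\in\cP$.
\end{rem}

\section{Proofs of Proposition \ref{pro:WZ} and Theorem \ref{th:WZ}}
\label{app:WZ}

Fix $\xi\in[0,1]$ and $\alpha>\bxi$, and put $\lambda:=1/(\alpha-\bxi)$.
We shall show that
\begin{align}
\Psi^{(-\alpha)}(q)&\geq R_{\WZ}^{(\xi)}-\delta(\xi,\alpha)
&&\text{for all finite $\cU$ and all $q$},\label{eq:goalA}\\
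\bxi R+\xi\Delta+\frac{\alpha}{n}\log\frac{1}{1-\varepsilon}
&\geq R_{\WZ}^{(\xi)}-\delta(\xi,\alpha)
&&\text{for all }(R,\Delta)\in\mathcal{R}_{\WZ}(n,\varepsilon).
\label{eq:goalB}
\end{align}
Inequality (\ref{eq:goalA}) is the upper bound in Proposition
\ref{pro:WZ}, and the lower bound comes from restricting $q$ to $\tP$.
Inequality (\ref{eq:goalB}) for all $\xi$ gives Theorem \ref{th:WZ}, by
(\ref{eq:region}) and $\alpha-\bxi\geq\alpha-1$.

Both left sides are nonnegative. Taking $U$ and $Z$ constant shows
$R_{\WZ}^{(\xi)}\leq d_{\max}\leq h_{\WZ}$, so the right sides are negative
if $\lambda h_{\WZ}>1$. From now on we assume $\lambda h_{\WZ}\leq1$.

The variance $\rho^{(-)}(\xi)$ refers to $|\cU|=|\cX|$, whereas
$\varphi(q)$ may use a larger alphabet. The next lemma handles this by the
standard support reduction (cf.\ \cite[Lemma 15.4]{CK}).

\begin{lm}\label{lm:card}
If $\lambda h_{\WZ}\leq1$, then for every finite $\cU$ and every
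$p\in\tP_{\cU}$,
\[
-\lambda^{-1}\tOm^{(-\lambda)}(p)\geq R_{\WZ}^{(\xi)}-\delta(\xi,\alpha).
\]
\end{lm}

\begin{IEEEproof}
Consider the weights $w\geq0$ on the support of $p_U$ such that
$\sum_u w(u)p(x|u)=p_X(x)$ for all $x$. They form a polytope that contains
$p_U$. For each such $w$, the distribution
$p_w:=w\,p_{X|U}\,p_{Y|X}\,p_{Z|UY}$ lies in $\tP_{\cU}$, and
$\omega_{p_w}=\omega_p$ on its support. Hence
$\exp\tOm^{(-\lambda)}(p_w)$ is linear in $w$ and is maximized at a vertex.
There are $|\cX|$ equality constraints, so a vertex has at most $|\cX|$
nonzero entries. It therefore suffices to treat a maximizer $p$ of
$\tOm^{(-\lambda)}$ on $\tP$. For this $p$ we have
$\tPsi(p)\geq R_{\WZ}^{(\xi)}$ and
$\Var_p[\omega_p]\leq\rho^{(-)}(\xi)$, and the claim follows from Property
\ref{pr:one} c) for $-\omega$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eq:goalA})]
Property \ref{pr:one} a) for $-\omega$ and $\tP_{\cU}$ gives
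$\Psi^{(-\alpha)}(q)\geq-\lambda^{-1}\tOm^{(-\lambda)}(\varphi(q))$. Now
apply Lemma \ref{lm:card}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{eq:goalB})]
The change of measure, the auxiliary variables and the telescoping sum
below are those of Tyagi and Watanabe \cite[Sec.~III]{TW}. As in
\cite{Wa}, we bound the divergence and the rate separately.

Take a code for $(R,\Delta)$, and let $Q$ be $p_{XY}^n$ conditioned on the
event $\sum_i d(X_i,Z_i)\leq n\Delta$. Then
\[
\ell:=D(Q\|p_{XY}^n)\leq\log\frac{1}{1-\varepsilon}.
\]
All entropies and unmarked expectations below are taken under $Q$. Put
$U_i:=(M,X^{i-1},Y_{i+1}^n)$, let $q_i$ be the law of
$(U_i,X_i,Y_i,Z_i)$, and let $p_i:=\varphi(q_i)$. By the definition of
$\varphi$ and the chain rule,
\begin{align*}
D(q_i\|p_i)
&=-\E[\log p_{XY}(X_i,Y_i)]-H(U_iX_iY_iZ_i)+H(U_i|X_i)+H(Z_i|U_iY_i)\\
&=-\E[\log p_{XY}(X_i,Y_i)]-H(X_i)-H(X_i|U_iY_iZ_i)
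+\bigl[H(U_iX_i)-H(U_iY_i)\bigr].
\end{align*}
Sum over $i$. The first terms add up to $\ell+H(X^nY^n)$, and the brackets
telescope to $H(MX^n)-H(MY^n)$. Also $\sum_iH(X_i)\geq H(X^n)$. Since
$(U_i,Y_i,Z_i)$ is a function of $(M,X^{i-1},Y^n)$,
\begin{equation}
H(X^n|MY^n)\leq\sum_iH(X_i|U_iY_iZ_i)\leq\sum_iH(X_i|U_iY_i).
\label{eq:cond}
\end{equation}
As $M$ is a function of $X^n$, we obtain
\begin{equation}
\sum_iD(q_i\|p_i)\leq
\ell+H(X^nY^n)-H(X^n)-H(X^n|MY^n)+H(MX^n)-H(MY^n)=\ell.
\label{eq:div}
\end{equation}
For the rate we have
\begin{align}
nR&\geq H(X^n|Y^n)-H(X^n|MY^n)\notag\\
&\MGeq{a}-\ell-\sum_i\E[\log p_{X|Y}(X_i|Y_i)]-\sum_iH(X_i|U_iY_i)\notag\\
&\MGeq{b}-\ell+\sum_i
\E\left[\log\frac{p_i(X_i|U_i,Y_i)}{p_{X|Y}(X_i|Y_i)}\right].
\label{eq:rate}
\end{align}
Step (a) uses (\ref{eq:cond}) and
$D(Q_{X^n|Y^n}\|p_{X|Y}^n|Q_{Y^n})\leq\ell$. Step (b) holds because a
conditional entropy is at most the corresponding cross entropy. Under $Q$
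the total distortion never exceeds $n\Delta$. Together with
(\ref{eq:rate}), this gives
\begin{align*}
n(\bxi R+\xi\Delta)+\bxi\ell\geq\sum_i\E_{q_i}[\omega_{p_i}]
&\MGeq{c}-\frac1\lambda\sum_i
\bigl[\tOm^{(-\lambda)}(p_i)+D(q_i\|p_i)\bigr]\\
&\MGeq{d}n\bigl[R_{\WZ}^{(\xi)}-\delta(\xi,\alpha)\bigr]-\frac{\ell}{\lambda}.
\end{align*}
Step (c) is (\ref{eq:gibbs}) with $\beta=-\lambda$. Step (d) uses Lemma
\ref{lm:card} and (\ref{eq:div}). Since $\bxi+1/\lambda=\alpha$, inequality
(\ref{eq:goalB}) follows.
\end{IEEEproof}

\end{document}
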